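# Congregational Gradient Descent at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Congregational gradient descent runs several online gradient descents together, periodically keeping the fittest and restarting the rest. Its known convergence theorem concerns a fixed input sequence, and bounds the probability of success by a quantity that stays below one however long the algorithm runs. We remove this ceiling and extend the analysis to random, possibly dependent, inputs. For random inputs, failure probability $\delta$ costs order $\log^2(1/\delta)$ evaluations, and no prescribed tuning does better. We then give a congregation of two members whose failure probability decays geometrically, with an exponent arbitrarily close to that of noiseless restarting. Under a local gradient inequality it reaches accuracy $\varepsilon$ in $O\big((\sigma^{-1}\Delta^{-2}+\varepsilon^{-1})\log(1/\delta)\big)$ evaluations, where $\sigma$ is the probability of a good restart and $\Delta$ is the gap in cost to the other wells. A lower bound for all algorithms matches this up to a constant factor.

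## 1 Introduction

Stepwise gradient descent (SGD) on a cost with several wells may settle in the wrong one. Blackmore, Williamson, Mareels and Sethares [3] proposed congregational gradient descent (CGD) as a remedy. It updates $N$ estimates on one stream of inputs. At the end of each epoch it restarts all of them except the one with the lowest estimated cost.

Let $\sigma$ be the probability that a restart lies in the basin of the global minimum. If descent and comparison were exact, the probability of failure after $T$ epochs would be
$$(1-\sigma)^{N+(N-1)(T-1)}. \tag{1.1}$$
The main result of [3], its Theorem 5.1, treats the real algorithm on a fixed input sequence. Its lower bound on the probability of success contains a slack $\gamma>0$ and never exceeds $(1-\gamma)^{N-1}$. It therefore does not show that any one tuning of the algorithm converges. A stochastic analysis giving probably approximately correct (PAC) guarantees is posed as an open problem in [3, Section 8].

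This paper determines how much of (1.1) survives inexact descent and noisy comparison. Three difficulties arise with random inputs. A good estimate can be shaken out of its well. It can lose a comparison by bad luck. It can also be exchanged, through a series of near ties, for progressively worse estimates. Longer epochs make all three events rarer, but leave time for fewer restarts. We show that a different selection rule avoids this trade-off.

### 1.1 Relationship to Existing Work

Global search with noisy costs has long been studied; see [15], and [10] for a multistart method. PAC bounds for combining an exploring process with gradient descent were given by Dong and Tong [6], who explore by Langevin dynamics and assume strong convexity near a unique minimiser. Kontoyiannis and Meyn [11] recently obtained a low-temperature work estimate of order $(\log(1/\delta))^{1+o(1)}+\log(1/\varepsilon)$ for restarted Langevin dynamics followed by gradient flow. Their method uses exact costs and gradients.

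The closest quantitative results on noisy selection concern bandits with infinitely many arms, where a finished descent would play the part of an arm. Drawing a pool of arms and then selecting from it costs order $\log^2(1/\delta)$ samples [2]. With a fixed budget of $n$ samples, the optimal failure probability over general populations of arms is $\exp(-\Theta(n/\log^2n))$. This was shown by Gong and Sellke [7], following Grossman and Moshkovitz [8].

De Heide, Cheshire, Ménard and Carpentier [5] assume that a fraction $\sigma$ of the arms is optimal and that all others are worse by at least $\Delta$. They achieve an error exponent of order $\sigma\Delta^2n/\log n$, show that it cannot exceed order $\sigma\Delta^2n$, and ask whether the logarithm is needed. Descents of bounded length need not have such a gap, since some stop at intermediate costs. We obtain an exponent linear in $n$ nevertheless, by continuing to improve the selected estimate while it is being challenged.

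Our selection rule borrows an idea of Assadi and Wang [1], in which an incumbent earns credit from each arrival and spends it on comparisons. A margin in the incumbent's favour appears in [12]. Those papers select from a finite stream at a confidence fixed in advance. The bound of [1], applied to the $\sigma^{-1}\log(1/\delta)$ restarts needed here, is again quadratic in $\log(1/\delta)$. What is new is the coupling of credit with a stepsize that decreases with the incumbent's tenure, and the analysis of the resulting process. The averaging tools are standard in kind [4], and the final refinement by stages follows the pattern of [9].

### 1.2 What this Paper Shows

The main result, Theorem 5.1, concerns a congregation of two members with the new rule. For every $\gamma\in(0,1)$, one fixed tuning makes all estimates kept after epoch $T$ accurate, except with probability
$$2\big(1-(1-\gamma)\sigma\big)^{\lfloor(1-\gamma)T\rfloor}.$$
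This holds for every $T$, and the work is bounded by a constant times $T$ on every sample path. The inputs may be deterministic, independent or mixing. The global minimisers need not be unique or isolated, and there may be infinitely many local minima.

Theorem 5.2 concerns the unmodified CGD algorithm. For fixed inputs it removes the ceiling $(1-\gamma)^{N-1}$. For random inputs it adds an error that is exponentially small in the reciprocal stepsizes.

Theorem 6.1 shows that a modification is necessary, since CGD requires order $\log^2(1/\delta)$ evaluations under every prescribed schedule. Theorem 6.2 shows that the new rule, followed by a local refinement, is minimax optimal in $\sigma$, $\Delta$, $\varepsilon$ and $\delta$ jointly.

## 2 Notation and Averaging Results

Parameters $a$ lie in $\mathbb R^m$, and inputs $x_0,x_1,\dots$ lie in a Borel subset of a Euclidean space. The instantaneous cost is a measurable function $\phi(a,x)$, and $\nabla$ is the gradient in $a$. Restarts are independent draws from a distribution $D_a$, independent also of the inputs. The letters $c$ and $C$ denote positive constants.

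**Assumptions:**

**A1** *For every $x$, we have $|\phi(\cdot,x)|\le1$ and $\|\nabla\phi(\cdot,x)\|\le1$, and $\nabla\phi(\cdot,x)$ is 1-Lipschitz.*

**A2** *There are a function $J$ and numbers $\rho_0(\ell)\to0$ such that, for all $a$, $k$ and $\ell$, almost surely*
$$\left|E\Big[\frac1\ell\sum_{i=k}^{k+\ell-1}\phi(a,x_i)\ \Big|\ x_0,\dots,x_{k-1}\Big]-J(a)\right|\le\rho_0(\ell).$$

Any finite bounds in A1 can be made equal to one by rescaling $\phi$. For a fixed sequence, A2 is the uniform averaging assumption C4 of [3]. It also holds for uniformly ergodic Markov chains, and for i.i.d. inputs with $\rho_0=0$.

We may take $\rho_0\le2$, and we set $\rho(\ell)=\sup_{\ell'\ge\ell}\sqrt{8\rho_0(\ell')}$. Write
$$J^*=\inf J,\qquad u=J-J^*\in[0,2].$$
Let $y_a(t)$ be the solution of $\dot y=-\nabla J(y)$ with $y(0)=a$.

A *run* is a sequence of updates $a\leftarrow a-\eta\nabla\phi(a,x_k)$ with nonincreasing stepsizes. It is divided into *blocks* of between $\ell$ and $2\ell$ consecutive inputs, and the stepsize is constant on each block. Block lengths and stepsizes are fixed when the run begins. Blocks start at stopping times, so a run may be paused or terminated between blocks. Any $K\ge\ell$ consecutive steps can be divided into such blocks.

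The iterates at block boundaries are *nodes*. The *time* of a node is the sum of the stepsizes of all earlier steps in the run.

The following lemmas are proved in Appendix A. Their probabilities are conditional on the history at the start. **For a fixed input sequence their conclusions hold without exception.**

**Lemma 2.1** *Assume A1 and A2. Let $W\subset\mathbb R^m$ be open, $0<\omega\le1$ and $b+\omega\le v$. Suppose that $u>v+\omega$ on $\partial W$, and that $\|\nabla J\|\ge g>0$ on $\{a\in W:b\le u(a)\le v+\omega\}$. Let $H\ge\max\{1,2(v+\omega-b)/g^2\}$. Consider a run that starts in $W$ with $u\le v$ and whose stepsizes satisfy*
$$\rho(\ell)+4\ell\eta\le\frac{\omega}{16H}. \tag{2.1}$$
*Cut the run into stretches, each ending at the first node at which it has lasted for time at least $H$. Let $\eta_i$ be the first stepsize in stretch $i$. Then, except with probability at most*
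$$2\sum_i\exp\Big(-\frac{\omega}{4\ell\eta_i}\Big),$$
*every node lies in $W$ and has $u\le v+\omega$, and every node at time $H$ or later has $u\le b+\omega$.*

**Lemma 2.2** *Assume A1 and A2, and let $\tau,\omega>0$. Consider a run from $a$ with constant stepsize $\eta$, where $\rho(\ell)+4\ell\eta\le\omega e^{-\tau}/(2\tau)$. Except with probability at most $2\exp(-\omega^2e^{-2\tau}/(64\ell\eta\tau))$, each node at a time $t\le\tau$ is within $\omega$ of $y_a(t)$.*

**Lemma 2.3** *Assume A1 and A2, and let $K\ge\ell$ and $\omega>0$.*

1. *For fixed $a$ and $\hat a$, the mean of $\phi(a,x)-\phi(\hat a,x)$ over the next $K$ inputs is within $2\rho(\ell)+\omega$ of $J(a)-J(\hat a)$, except with probability at most $2\exp(-\omega^2K/(16\ell))$.*
2. *Along a run of $K$ steps of size $\mu$, let $\Phi_{k+1}=(1-\alpha)\Phi_k+\alpha\phi(a_k,x_k)$, where $|\Phi_0|\le1$ and $4\ell\alpha\le1$. Let $w_j$ be the sum of $\alpha(1-\alpha)^{K-1-k}$ over block $j$, and let $u_j$ be the value of $u$ at the start of that block. Except with probability at most $2\exp(-\omega^2/(4\ell\alpha))$,*
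$$\Big|\Phi_K-J^*-\sum_jw_ju_j\Big|\le2(1-\alpha)^K+4\ell\alpha+2\ell\mu+\rho(\ell)+\omega.$$

## 3 The Tenured Gradient Descent Algorithm

We first recall the CGD algorithm of [3]. Each of its $N\ge2$ members consists of a parameter $a$, initially drawn from $D_a$, and a cost estimate $\Phi$, initially zero. On receiving an input $x$, every member makes the update
$$(a,\Phi)\leftarrow\big(a-\mu\nabla\phi(a,x),\ (1-\alpha)\Phi+\alpha\phi(a,x)\big).$$
An epoch consists of $K$ inputs. At its end a member with least $\Phi$ is kept, together with its $\Phi$, and the others are initialised afresh.

Tenured gradient descent (TGD) stores an *incumbent* $a$, a *challenger* $\hat a$ and three counters. Below, Descend$(a,\eta)$ performs SGD from $a$ with stepsize $\eta$ on the next $K$ inputs.

**The TGD Algorithm**

```
Choose stepsizes μ, ν > 0, a length K and a margin θ > 0;
a := a draw from D_a;  s := 0;  credit := 0;
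for T = 1, 2, ... do
    s := s + 1;  credit := credit + 1;  lead := 1;
    a := Descend(a, ν/s);
    â := Descend(a new draw from D_a, μ);
    while credit > 0 and lead > 0 do
        Ψ := mean of φ(a,x) − φ(â,x) over the next K inputs;
        if Ψ > 2θ then { lead := lead + 1;  credit := credit − 1 }
                  else { lead := lead − 1 };
    od
    if credit = 0 then { a := â;  s := 0 };
od
```

A pass through the outer loop is an *epoch*, and a pass through the inner loop is a *test*. The challenger *scores* if $\Psi>2\theta$, and otherwise *misses*. The incumbent is *deposed* if its credit runs out. The epochs served by one incumbent form its *reign*, and are numbered $s=1,2,\dots$ within the reign. For either algorithm, $\bar a_T$ denotes the estimate kept at the end of epoch $T$.

A single epoch of TGD can be long, but the total work is controlled. The first $T$ epochs supply $T$ units of credit, so they contain at most $T$ scores. In each epoch the misses exceed the scores by at most one. There are thus at most $3T$ tests. Hence
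$$T\text{ epochs use at most }5KT\text{ inputs and }8KT\text{ evaluations}, \tag{3.1}$$
where an *evaluation* returns $\phi$ and $\nabla\phi$ at one parameter and one input.

## 4 Analysis for a Simpler Case

In this section descent and testing are replaced by three probabilistic properties, which are verified in Section 5.

Call a point *good* if $u\le\theta$, *fair* if $u\le4\theta$, and *bad* if $u>4\theta$. Good points are fair. The status of the incumbent *in* an epoch is its status after that epoch's descent. A test is *faulty* if $|\Psi-J(a)+J(\hat a)|>\theta$. A score against a good incumbent requires a faulty test. So does a miss by a good challenger against a bad incumbent.

Fix an integer $M\ge5$, and put
$$B=(4M)^M,\qquad\lambda=(3B)^{-2M},\qquad q=\lambda/16.$$
These constants are not optimised. What matters is that they depend only on $M$.

**P1** *Given the history before it is drawn, each challenger is good after its descent with probability at least $p>0$.*

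**P2** *Given the history before it begins, each test is faulty with probability at most $q$.*

**P3** *Suppose the incumbent is fair at the beginning of epoch $i+1$ of its reign, where $i\ge0$. Given the history so far, with probability at least $1-q^{i+1}$ it is good in every epoch of that reign numbered $i+1+\lfloor i/M\rfloor$ or higher.*

Call an epoch *settled* if the incumbent is good in it and is not deposed.

**Proposition 4.1** *Under P1 to P3, the probability that some epoch after the $T$-th is unsettled is at most*
$$2\big(1-(1-1/M)p\big)^{\lfloor(1-4/M)T\rfloor}.$$

**Proof** Put $p'=(1-1/M)p$. Call an epoch *open* if the incumbent is bad in it, or if the incumbent is not good in it and $s<M$. We show that each open epoch is the last one with probability at least $p'$, and that open epochs account for nearly all of the time before the algorithm settles.

*Step 1: a good incumbent is hard to depose.* Let $Y$ be the number of scores in an epoch if the incumbent is good in it, and let $Y=0$ otherwise. A $j$-th score must occur within the first $2j-1$ tests of the epoch. By P2, conditionally on the past,
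$$Pr\{Y\ge j\}\le\binom{2j-1}{j}q^j\le(\lambda/4)^j.$$
Hence $E(2/\lambda)^Y\le2$. Iterated conditioning and Markov's inequality give, for any $k$ consecutive epochs beginning at a stopping time,
$$Pr\{Y_1+\dots+Y_k\ge k\}\le\lambda^k. \tag{4.1}$$
Those epochs supply $k$ units of credit. So (4.1) bounds the probability that one incumbent is good in all of them and is deposed in the last.

Similarly, a dismissed challenger has missed $j$ of its $2j-1$ tests for some $j$. A good challenger therefore deposes a bad incumbent except with probability at most $\sum_{j\ge1}(\lambda/4)^j\le\lambda$, however much credit the incumbent has.

*Step 2: there are few open epochs.* Condition on the history up to the end of the incumbent's descent in an open epoch. With probability at least $p(1-\lambda)$, the challenger is good and, if the incumbent is bad, deposes it. On this event the next epoch begins with a fair incumbent that has served $i<M$ epochs.

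By P3 and (4.1), all subsequent epochs are then settled, except with probability at most $q+\sum_{k\ge1}\lambda^k\le2\lambda$. Settled epochs are not open, and $p(1-\lambda)(1-2\lambda)\ge p'$. So the total number $V$ of open epochs satisfies
$$Pr\{V>j\}\le(1-p')^j. \tag{4.2}$$

*Step 3: one reign.* Condition on the history at the start of a reign, and number epochs within the reign. Let $E_z$ be the event that epoch $z$ takes place and is unsettled, while more than $3z/M$ of the epochs $1,\dots,z$ are not open. Put $k=\lfloor z/M\rfloor$.

Let $i$ be the first epoch with $i>k$ that is not open. This is a stopping time, and the incumbent is fair in epoch $i$. On $E_z$ more than $3k$ of the first $z$ epochs are not open, so $i\le z-2k$.

Suppose $k\ge1$. On $E_z$ we have $i+1+\lfloor i/M\rfloor\le z-k+1$. By P3, outside an event of probability $q^{k+2}$ the incumbent is good in epochs $z-k+1,\dots,z$. Epoch $z$ can then be unsettled only through deposition. By (4.1), $Pr(E_z)\le q^{k+2}+\lambda^k$.

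Suppose $k=0$. On $E_z$ we have $i\le z<M$, so the incumbent is good in epoch $i$. By P3 it stays good through epoch $z$ outside an event of probability $q$. By (4.1), $Pr(E_z)\le q+\lambda$.

Since $\max\{k,1\}\ge z/(2M)$, both cases give
$$Pr(E_z)\le2\lambda^{z/(2M)}=2(3B)^{-z}.$$
Let $U$ be the largest $z$ for which $E_z$ occurs, or zero if there is none. Then $U$ is almost surely finite, and
$$EB^U\le1+2\sum_{z\ge1}3^{-z}=2. \tag{4.3}$$
If an epoch $z>U$ is unsettled, at least $(1-3/M)z$ epochs of the reign are open. So if the reign has $V'$ open epochs, each of its unsettled epochs satisfies
$$z\le U+\frac{V'}{1-3/M}. \tag{4.4}$$

*Step 4: all reigns.* Let $j=\lfloor(1-4/M)T\rfloor$. We may assume $j\ge1$. Let $U_i$ be the variable $U$ of reign $i$, with $U_i=0$ if that reign never begins. If reign $i+1$ begins, $U_1,\dots,U_i$ are already determined. Thus (4.3) can be iterated, and
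$$Pr\{U_1+\dots+U_{2j}>j/M\}\le4^jB^{-j/M}=M^{-j}\le(1-p')^j. \tag{4.5}$$

Suppose neither of the events in (4.2) and (4.5) occurs. A finite reign ends in an unsettled epoch, so it has $U+V'\ge1$ by (4.4). At most $j+j/M<2j$ of the first $2j$ reigns are therefore finite, and one of them lasts for ever. Summing (4.4) over the reigns shows that every unsettled epoch has overall index at most
$$\frac jM+\frac j{1-3/M}\le\frac j{1-4/M}\le T.\qquad\blacksquare$$

The proposition already applies to the bandit problem of [5]. Omit the descents and take $\theta=\Delta/5$ and $M=5$. Every fair arm is then optimal, so P3 is automatic, and P1 holds with $p=\sigma$. Hoeffding's inequality gives P2 with $K=O(\Delta^{-2})$. The error probability after $n$ samples is at most $C\exp(-c\sigma\Delta^2n)$, with absolute constants. So the factor $\log n$ in [5] is unnecessary when $\Delta$ is known. Their algorithm does not need to know $\Delta$.

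## 5 Convergence Analysis

One assumption is made on the shape of $J$.

**A3** *There is $\Delta>0$ such that, for every $b\in(0,\Delta)$, $\|\nabla J\|$ is bounded away from zero on $\{b\le u<\Delta\}$. Moreover*
$$\sigma:=D_a\{a:u(y_a(t))\to0\text{ as }t\to\infty\}>0.$$

When $J$ has compact sublevel sets, the first part says only that $J^*$ is isolated among the critical values. This holds, for example, if $J$ is also real analytic. Nothing is assumed about critical points at higher levels.

**Theorem 5.1** *Assume A1 to A3, and let $\varepsilon>0$ and $\gamma\in(0,1)$. There are $\theta,\tau_0,\tau_1,K_0>0$ such that, for every $K\ge K_0$, the TGD algorithm with $\mu=\tau_0/K$ and $\nu=\tau_1/K$ satisfies*
$$Pr\{J(\bar a_t)\le J^*+\varepsilon\text{ for all }t>T\}\ \ge\ 1-2\big(1-(1-\gamma)\sigma\big)^{\lfloor(1-\gamma)T\rfloor}$$
*for all $T\in\mathbb N$. The first $T$ epochs use at most $5KT$ inputs.*

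In particular, almost surely all but finitely many of the kept estimates are accurate. The exponent per epoch is sharp as $\gamma\to0$: in the example of Appendix B.1, with stepsizes at most one and $\varepsilon<1/16$, the failure probability is at least $(1-\sigma)^{T+2}$.

**Theorem 5.2** *Assume A1 to A3, and let $\varepsilon>0$ and $\gamma\in(0,1)$. There are $c,C>0$ such that, if $\alpha,\mu\le c$ and $K\ge C/\min\{\alpha,\mu\}$, the CGD algorithm satisfies*
$$Pr\{J(\bar a_T)>J^*+\varepsilon\}\le\big(1-(1-\gamma)\sigma\big)^{N+(N-1)(T-1)}+CN\mu K\,e^{-c/\max\{\alpha,\mu\}} \tag{5.1}$$
*for all $N\ge2$ and $T\in\mathbb N$. For a fixed input sequence the second term can be omitted, and once a kept estimate has $J\le J^*+\varepsilon$, so do all later ones.*

For comparison, induction on the recursion (5.25) of [3] shows that the success probability guaranteed there is at most
$$(1-\gamma)^{N-1}\Big[1-(1-p)^{N+(N-1)(T-1)}\Big],\qquad p=\frac{(1-\gamma)\sigma}{1-\sigma\gamma}<\sigma.$$
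For fixed inputs, Theorem 5.2 gives the bracket alone, for any $p<\sigma$. The two sets of hypotheses are compared at the end of this section.

We first verify P2 and P3.

**Lemma 5.3** *Assume A1 and A2, and let $0<\theta\le1$. Suppose $\|\nabla J\|\ge g>0$ on $\{\theta/2\le u\le9\theta/2\}$. Let $H\ge\max\{1,8\theta/g^2\}$, and choose $\ell$ with $\rho(\ell)\le\theta/(64H)$. There is $C_M$, depending only on $M$, such that P2 and P3 hold when*
$$K\ge C_M\,\ell\Big(\frac1{\theta^2}+\frac{H^2}\theta\Big),\qquad\nu=\frac{(M+1)H}K.$$

**Proof** Part 1 of Lemma 2.3, with $\omega=\theta/2$, bounds the probability of a faulty test by $2\exp(-\theta^2K/(64\ell))$. This gives P2.

For P3, regard the incumbent's descents, from epoch $i+1$ to the end of its reign, as one run. Apply Lemma 2.1 with $W=\mathbb R^m$, $b=\omega=\theta/2$ and $v=4\theta$. Condition (2.1) holds for large $C_M$.

Put $k=\lfloor i/M\rfloor$. Since $i+1+k\le(M+1)(k+1)$, epochs $i+1,\dots,i+1+k$ contribute time at least
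$$\frac{(k+1)\nu K}{i+1+k}\ge H.$$
So the conclusion of Lemma 2.1 implies the event in P3.

At most $M+2$ stretches begin in any epoch, and the stepsize in epoch $s$ is $\nu/s$. The exceptional probability is therefore at most
$$2(M+2)\sum_{s\ge i+1}e^{-\theta s/(8\ell\nu)}.$$
For large $C_M$ we have $e^{-\theta/(8\ell\nu)}\le q/(4(M+2))$, and this expression is at most $q^{i+1}$. ∎

**Proof of Theorem 5.1** Take $M=\lceil4/\gamma\rceil$ and $\theta=\min\{1,\varepsilon,\Delta/5\}$. By A3 we can choose $g$, $H$ and $\ell$ as in Lemma 5.3. With $\tau_1=(M+1)H$, properties P2 and P3 hold for all large $K$.

Choose $\tau_0>0$ with $D_a\{a:u(y_a(\tau_0))\le\theta/2\}\ge(1-\gamma/4)\sigma$. Apply Lemma 2.2 with $\omega=\theta/2$, taking first its block length and then $K$ large. Whatever its start $a$, the challenger ends within $\theta/2$ of $y_a(\tau_0)$ with conditional probability at least $1-\gamma/4$. Since $u$ is 1-Lipschitz, P1 holds with $p=(1-\gamma/4)^2\sigma$.

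Now $(1-1/M)p\ge(1-\gamma)\sigma$ and $4/M\le\gamma$. Proposition 4.1 and (3.1) give the result. ∎

**Proof of Theorem 5.2**

*Step 1: constants.* We may assume $\varepsilon\le\min\{1,\Delta/2\}$. Put $\sigma'=(1-\gamma)\sigma$, and choose $\tau$ with $D_a\{a:u(y_a(\tau))\le\varepsilon/2\}\ge\sigma'$. We use three estimates:

- Lemma 2.1 with $W=\mathbb R^m$, $b=\omega=\varepsilon/16$, $v\in\{\varepsilon/2,\varepsilon\}$ and a common $H$;
- Lemma 2.2 with horizon $\tau+1$ and $\omega=\varepsilon/2$;
- part 2 of Lemma 2.3 with $\omega=\varepsilon/32$.

Fix $\ell$ large, then $c$ small and $C$ large, so that all three apply and the error bound in the third is at most $\varepsilon/16$. Enlarge $C$ so that $\mu K\ge2(\tau+1+H)$ and $(1-\alpha)^{K/2-2\ell}\le\varepsilon/32$.

Each estimate is used at most twice per member in an epoch. After adjusting the constants, the exceptional events in that epoch have total conditional probability at most
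$$f=CN\mu K\,e^{-c/\max\{\alpha,\mu\}}.$$
For fixed inputs we may take $f=0$. Steps 2 and 3 assume that none of these events occurs.

*Step 2: promising members have low estimated cost.* Call a member *promising* if it begins the epoch at a point $a$ with $u(a)\le\varepsilon$ or $u(y_a(\tau))\le\varepsilon/2$. By Lemma 2.2 it has a node with $u\le\varepsilon$ by time $\tau+1$. By Lemma 2.1 all its nodes in the second half of the epoch have $u\le\varepsilon/8$.

Blocks starting in the first half have total weight at most $\varepsilon/32$, and $u\le2$. Hence $\sum w_ju_j\le3\varepsilon/16$, and $\Phi_K\le J^*+\varepsilon/4$.

*Step 3: inaccurate members have high estimated cost.* Apply Lemma 2.1 to each member from its first node with $u\le\varepsilon/2$, if there is one. Such a member ends with $u\le\varepsilon$.

A member ending with $u>\varepsilon$ therefore has $u_j>\varepsilon/2$ for all $j$. Since $\sum w_j\ge7/8$, it has $\Phi_K\ge J^*+3\varepsilon/8$. It cannot be selected when a promising member is present.

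*Step 4: recursion.* Let $e_T=Pr\{u(\bar a_T)>\varepsilon\}$. The restarts are independent, and each is promising with probability at least $\sigma'$. The kept member is promising whenever it has $u\le\varepsilon$. Thus
$$e_1\le(1-\sigma')^N+f,\qquad e_T\le(1-\sigma')^{N-1}e_{T-1}+f.$$
It follows that $e_T\le(1-\sigma')^{N+(N-1)(T-1)}+f/\sigma'$, which is (5.1) after enlarging $C$. For fixed inputs Steps 2 and 3 hold in every epoch, which gives the remaining assertions. ∎

The bounds on $\phi$ in [3] are local, whereas A1 is global. For fixed inputs, local bounds suffice if $J(a)\to\infty$ as $\|a\|\to\infty$, the critical values of $J$ are bounded above, and $D_a$ has compact support.

To see this, choose a regular value $J_0$ such that the compact set $S=\{J\le J_0\}$ contains the support of $D_a$. Let $\chi$ be a smooth, compactly supported cutoff with values in $[0,1]$, equal to one near $S$. Replace $\phi$ by $\chi\phi+(1-\chi)J_1$, where $J_1$ exceeds $J_0$ and all values of $J$ on the support of $\chi$. After rescaling, A1 holds, and A2 is needed only on that support. Lemma 2.1, applied to a thin band of levels about $J_0$, shows that for small $\mu$ no member ever leaves the region where $\chi=1$. The replacement therefore does not change the algorithm's trajectory.

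If in addition the minimiser $a^*$ is unique and asymptotically stable, as is used in the proof in [3], then A3 holds with the same $\sigma$ as there. Moreover $\{u\le\varepsilon\}$ lies in any prescribed ball about $a^*$ when $\varepsilon$ is small. Thus Theorem 5.2 covers the setting of [3] with the above growth condition in place of Lagrange stability. We make no claim under Lagrange stability alone.

## 6 Computation Required for Convergence

For a given problem and accuracy, take $N=2$ in Theorem 5.2, with $1/\alpha=1/\mu$, $K$ and $T$ all of order $\log(1/\delta)$. Then CGD fails with probability at most $\delta$ after $O(\log^2(1/\delta))$ evaluations. This order cannot be improved.

**Theorem 6.1** *For each $\sigma\in(0,1/2]$ there is a problem on $\mathbb R$ with i.i.d. inputs, satisfying A1 to A3, with the following property. Run CGD with any $N\ge2$, and with any prescribed $\alpha_t\in(0,1)$, $\mu_t\in(0,1]$ and $K_t\ge1$ in epoch $t$. After $n=N\sum_{t\le T}K_t$ evaluations,*
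$$Pr\{u(\bar a_T)\ge1/16\}\ge\tfrac12\,2^{-\sqrt{8\sigma n}}.$$

The proof is in Appendix B.1. By Theorem 5.1, TGD needs only $O(\log(1/\delta))$ evaluations.

To find the dependence on the other parameters, fix $\kappa\in(0,1/4]$, $\beta\in(0,1/8]$ and $\tau\ge0$. Let $\mathcal P(\sigma,\Delta)$ be the class of problems, in any dimension, that have i.i.d. inputs, satisfy A1, and admit an open set $W$ with the following properties.

**G1** *$u\ge\Delta$ outside $W$.*

**G2** *$\|\nabla J\|^2\ge\kappa u$ on $W$.*

**G3** *With probability at least $\sigma$, a draw $a$ from $D_a$ has $y_a(\tau)\in W$ and $u(y_a(\tau))\le\inf_{\partial W}u-\beta$.*

Here $W$ is the union of the optimal wells, and G2 is a Polyak–Łojasiewicz inequality imposed only inside them.

A general algorithm may know $D_a$ and the parameters of the class, use unlimited memory, and evaluate any parameter on any input, old or new. It learns about the inputs only through evaluations. Let $n^*$ be the least $n$ for which some algorithm, never making more than $n$ evaluations, returns a point with $u\le\varepsilon$ with probability at least $1-\delta$ on every problem in $\mathcal P(\sigma,\Delta)$.

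**Theorem 6.2** *Let $0<\sigma\le1/4$, $0<\varepsilon<\Delta\le1/64$ and $0<\delta\le1/8$. Then*
$$c\Big(\frac1{\sigma\Delta^2}+\frac1\varepsilon\Big)\log\frac1\delta\ \le\ n^*\ \le\ C\Big(\frac1{\sigma\Delta^2}+\frac1\varepsilon\Big)\log\frac1\delta,$$
*where $c$ is absolute and $C$ depends only on $\kappa$, $\beta$ and $\tau$. The upper bound is attained by TGD followed by SGD, in one pass through the inputs and with two members.*

**Proof** The lower bound is proved in Appendix B.2. For the upper bound take $\ell=1$, and recall that $\rho=0$. Implied constants depend only on $\kappa$, $\beta$ and $\tau$.

*Step 1: halving the excess cost.* Suppose $0<v\le2$, $\omega\le v/4$, and $u>v+\omega$ on $\partial W$. By G2, Lemma 2.1 applies with $b=v/4$, $g^2=\kappa v/4$ and $H=8/\kappa$, provided $\eta\le\kappa\omega/512$. A run starting in $W$ with $u\le v$ then stays in $W$, and has $u\le v/2$ at all nodes from the end of its first stretch onwards. The exceptional probability is at most $2e^{-\omega/(4\eta)}$ per stretch.

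*Step 2: tuning.* Put $M=5$, $\theta=\min\{\Delta,\beta\}/8$ and $K=\lceil C_1/\theta^2\rceil$. By G1 and G2, Lemma 5.3 applies with $H=16/\kappa$. With its choice of $\nu$, it gives P2 and P3 if $C_1$ is large. Set
$$I=\lceil\log_2(2/\theta)\rceil,\qquad\mu=\frac{\tau+1+(8/\kappa+1)I}K.$$

Suppose the challenger starts as in G3. Apply Lemma 2.2 with horizon $\tau+1$ and $\omega=\beta/2$. The function $u$ is nonincreasing along the flow and is 1-Lipschitz. So the first node at time $\tau$ or later lies in $W$ and has
$$u\le v:=\min\{2,\ \inf\nolimits_{\partial W}u-\beta/2\}.$$
Note that $v\ge\beta/2>\theta$. Apply Step 1 with $\omega=\theta/4$ at the successive levels $v,v/2,\dots$ that exceed $\theta$. Use one stretch at each level, except that the last application continues to the end of the descent. There are at most $I$ levels, so there is enough time, and the challenger ends good.

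Since $\mu/\theta=O(\theta I/C_1)$, the stepsize conditions hold for large $C_1$, uniformly in $\theta$. The total exceptional probability is at most $2e^{-c/\mu}+O(I)e^{-\theta/(16\mu)}$. This is at most $1/2$ for large $C_1$, again uniformly, because $\theta I=O(\sqrt\theta)$. So P1 holds with $p=\sigma/2$.

*Step 3: global search.* By Proposition 4.1, $O(\sigma^{-1}\log(1/\delta))$ epochs give a point with $u\le\theta$, except with probability $\delta/2$. By (3.1) they use $O(\sigma^{-1}\Delta^{-2}\log(1/\delta))$ evaluations.

*Step 4: local refinement.* This point lies in $W$, and $u\ge\Delta\ge8\theta$ on $\partial W$. Let $v_i=2^{-i}\theta$, and let $L$ be the least $i\ge0$ with $v_i\le\varepsilon$. For $i=0,\dots,L-1$, run one stretch of Step 1 at level $v_i$, with $\omega=v_i/4$ and
$$\eta_i=\frac{c_1\kappa v_i}{\log(1/\delta)+L-i}.$$
For a small absolute $c_1$, stage $i$ fails with probability at most $2^{-(L-i)}\delta/2$. These probabilities sum to at most $\delta/2$. Since $v_i>2^{L-1-i}\varepsilon$, the total number of steps is
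$$O\Big(\sum_{j\ge1}\frac{\log(1/\delta)+j}{2^j\varepsilon}\Big)=O\Big(\frac{\log(1/\delta)}\varepsilon\Big).\qquad\blacksquare$$

## 7 Conclusions

The geometric law (1.1) for exact restarting is attainable online, with an arbitrarily small loss in the exponent. For fixed inputs the original congregational algorithm attains it. For random inputs that algorithm pays an extra factor of $\log(1/\delta)$, which the tenured rule removes. On the class of Section 6, no larger population can improve on two members by more than a constant factor.

The tuning uses a lower bound on $\Delta$, and we do not know whether Theorem 6.2 can be matched without one. The constants in Section 4 are far too conservative to guide an implementation. The question in [3] about changing environments also remains, since an incumbent with a long tenure has a small stepsize and much credit, and would be slow to respond to a change in $J$.

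## References

[1] S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In *Proceedings of STOC*, 2020. arXiv:2004.04666.

[2] M. Aziz, J. Anderton, E. Kaufmann, and J. Aslam. Pure exploration in infinitely-armed bandit models with fixed-confidence. In *Proceedings of ALT*, 2018.

[3] K.L. Blackmore, R.C. Williamson, I.M.Y. Mareels, and W.A. Sethares. Online learning via congregational gradient descent. *Mathematics of Control, Signals, and Systems*, 10(4):331–363, 1997. Numbering here refers to the manuscript of April 19, 1995.

[4] V.S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[5] R. de Heide, J. Cheshire, P. Ménard, and A. Carpentier. Bandits with many optimal arms. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2103.12452.

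[6] J. Dong and X.T. Tong. Replica exchange for non-convex optimization. *Journal of Machine Learning Research*, 22, 2021.

[7] X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.

[8] O. Grossman and D. Moshkovitz. Amplification and derandomization without slowdown. *SIAM Journal on Computing*, 49, 2020.

[9] E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *Journal of Machine Learning Research*, 15, 2014.

[10] P. Jaiswal and J. Larson. Multistart algorithm for identifying all optima of nonconvex stochastic functions. arXiv:2108.13504, 2021.

[11] I. Kontoyiannis and S. Meyn. Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling. arXiv:2609.06196, 2026.

[12] A. Maiti, V. Patil, and A. Khan. Streaming algorithms for stochastic multi-armed bandits. arXiv:2012.05142, 2020.

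[13] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

[14] A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] S. Yakowitz, P. L'Ecuyer, and F. Vázquez-Abad. Global stochastic optimization with low-dispersion point sets. *Operations Research*, 48, 2000.

## A Averaging Theory

Take regular conditional distributions in A2. By continuity, its bound holds simultaneously for all $a$. It therefore remains valid at stopping times and at parameters determined by the history. The function $J$ is a uniform limit of functions satisfying A1, so it satisfies the same bounds.

Let $f$ be the difference between a conditional block mean and $J$. It is bounded by the corresponding $\rho_0$ and has a 2-Lipschitz gradient. Taylor's inequality gives $t\|\nabla f\|\le2\rho_0+t^2$ for all $t>0$, so $\|\nabla f\|\le\sqrt{8\rho_0}$. Thus $\rho=\rho(\ell)$ bounds the conditional bias of both the cost and its gradient over any block.

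Consider a block of duration $h\le2\ell\eta$ leading from node $a$ to node $a'$. Let $\xi$ be the block mean of $\nabla\phi(a,x_k)$ minus its conditional expectation. Then $\|\xi\|\le2$, and $\xi=0$ for fixed inputs. All iterates in the block are within $h$ of $a$, so
$$a'=a-h\big(\nabla J(a)+\xi+e\big),\qquad\|e\|\le\rho+h. \tag{A.1}$$

**Proof of Lemma 2.1** By (A.1) and smoothness,
$$u(a')\le u(a)-\tfrac h2\|\nabla J(a)\|^2+h(\rho+2h)+Z, \tag{A.2}$$
where
$$Z=-h\langle\nabla J(a),\xi\rangle-\tfrac h2\|\nabla J(a)\|^2.$$
Conditionally on the past, $\langle\nabla J(a),\xi\rangle$ has mean zero and lies in an interval of length $2\|\nabla J(a)\|$. Hoeffding's lemma gives $E[e^{Z/\bar h}\mid\text{past}]\le1$ whenever $h\le\bar h$.

Take $\bar h=2\ell\eta_i$, and sum the variables $Z$ from any stopping time at or after the start of stretch $i$. By the maximal inequality for nonnegative supermartingales, some partial sum exceeds $\omega/2$ with probability at most $e^{-\omega/(4\ell\eta_i)}$.

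For each $i$, exclude this event for two starting nodes. One is the first node of stretch $i$. The other is the first node $S_i$ from then on with $u<b$, if it exists. This accounts for the stated probability. For fixed inputs $Z\le0$, and nothing is excluded.

Suppose stretch $i$ starts in $W$ with $u\le v$. By (2.1), every block has $h\le\omega/32$. Stretches $i$ and $i+1$ together last at most $4H$, so their terms $h(\rho+2h)$ sum to at most $\omega/4$. By (A.2), all their nodes have $u\le v+3\omega/4$. On the segments joining consecutive nodes we then have $u\le v+\omega$. These segments cannot meet $\partial W$, so the nodes stay in $W$.

If stretch $i$ were completed with $u\ge b$ at all its nodes, its last node would satisfy
$$u\le v+3\omega/4-g^2H/2<b,$$
a contradiction. So $S_i$ occurs by the end of stretch $i$. Summing (A.2) from $S_i$ gives $u\le b+\omega$ at all nodes from $S_i$ to the end of stretch $i+1$. In particular, stretch $i+1$ starts in $W$ with $u\le v$, and induction completes the proof. ∎

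**Proof of Lemma 2.2** The flow satisfies $\|y(t+h)-y(t)+h\nabla J(y(t))\|\le h^2/2$. By (A.1) and the discrete Gronwall inequality, the distance from the flow at every node up to time $\tau$ is at most
$$e^\tau\Big(\max_j\Big\|\sum_{i\le j}h_i\xi_i\Big\|+\tau(\rho+4\ell\eta)\Big).$$
Pinelis' inequality [13, Theorem 3.5] states that a Hilbert space martingale starting at zero, with increments bounded in norm by constants $b_i$, ever reaches norm $r$ with probability at most $2\exp(-r^2/(2\sum b_i^2))$. Here $\sum b_i^2=4\sum h_i^2\le8\ell\eta\tau$. Take $r=\omega e^{-\tau}/2$. ∎

**Proof of Lemma 2.3** In part 1 the conditional biases contribute at most $2\rho$. The centred block means are martingale differences with ranges of length at most 4. Their weights are at most $2\ell/K$ and sum to one. The Azuma–Hoeffding inequality gives the bound.

In part 2, the initial value $\Phi_0$ and the identity $\sum w_j=1-(1-\alpha)^K$ account for the term $2(1-\alpha)^K$. Within a block, the smallest weight is at least $1-2\ell\alpha\ge1/2$ times the largest. Making the weights in block $j$ equal therefore costs at most $4\ell\alpha w_j$. Freezing the parameter at the start of the block costs at most $2\ell\mu w_j$, and the conditional bias costs at most $\rho w_j$.

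What remains is a martingale whose increments have ranges of length at most $2w_j$. Since $\sum w_j^2\le2\ell\alpha$, the Azuma–Hoeffding inequality gives the bound. In both parts the martingale vanishes for fixed inputs. ∎

## B Technical Appendix

This appendix proves the lower bounds. Put $F(a)=(1-\cos a)/4$. Let $\psi(a)$ equal $1$ for $|a|\le\pi/2$, equal $\sin^2a$ for $\pi/2\le|a|\le\pi$, and vanish elsewhere. Then $|\psi'|\le1$ and $\psi'$ is 2-Lipschitz, so each cost below satisfies A1. Also $F'^2\ge F/4$ on $[-\pi/2,\pi/2]$.

### B.1 Proof of Theorem 6.1

Let $x$ equal $1/8$ or $-1/4$ with equal probability, and set
$$\phi(a,x)=F(a)+\tfrac14+x\psi(a)\ \ge0.$$
Then $u=F+(1-\psi)/16$. Let $D_a$ spread mass $\sigma$ uniformly over $I_0=[-\pi/4,\pi/4]$, and mass $1-\sigma$ uniformly over $I_1=2\pi+I_0$. Assumption A3 holds with $\Delta=1/16$, and $u\ge1/16$ on $I_1$.

On both intervals the update is $a\leftarrow a-\mu_t\sin(a)/4$, so no member ever leaves its interval.

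Suppose all inputs in epoch $t$ equal $1/8$, and some freshly initialised member starts in $I_1$. Put $w=1-(1-\alpha_t)^{K_t}$. Since $F<1/8$ on $I_1$, that member ends with $\Phi<3w/8$. Every member in $I_0$ begins with $\Phi\ge0$ and ends with $\Phi\ge3w/8$. So a member in $I_1$ is kept.

Let $j=\lceil\sqrt{n/(2\sigma N^2)}\rceil$, and note that $1-\sigma\ge4^{-\sigma}$. If $j\le T$, one of the last $j$ epochs has $K_t\le n/(Nj)$. Require the event just described in that epoch, and require all later restarts to lie in $I_1$. This forces $\bar a_T\in I_1$, and has probability at least
$$\tfrac12\,2^{-n/(Nj)}\,4^{-\sigma N(j-1)}\ge\tfrac12\,2^{-\sqrt{8\sigma n}}.$$
If $j>T$, all starting points lie in $I_1$ with probability at least $4^{-\sigma N(j-1)}$, which is larger still. ∎

### B.2 The lower bound in Theorem 6.2

Fix an algorithm making at most $n$ evaluations.

*The cost of finding a well.* This construction embeds a bandit problem like that of [5] in a smooth cost. Let $S\subset\{1,\dots,L\}$ and $d=4\Delta$. An input is a vector of $L$ independent signs, where $x(i)$ has mean $d$ for $i\in S$ and mean zero otherwise. Put
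$$\phi(a,x)=F(a)-\tfrac14\sum_{i=1}^Lx(i)\psi(a-2\pi i).$$
Let $D_a$ be uniform on the union of the $L$ intervals $|a-2\pi i|\le\pi/3$, on which $F\le1/8$. Let $W$ be the union over $i\in S$ of the intervals $|a-2\pi i|<\pi/2$. If $|S|\ge\sigma L$, then $u=F$ on $W$, $u=1/4$ on $\partial W$, and the problem belongs to $\mathcal P(\sigma,\Delta)$.

Let $\hat\imath\in\{1,\dots,L\}$ index a centre $2\pi i$ nearest to the output. If $\hat\imath\notin S$, the output has $u\ge\Delta>\varepsilon$.

An evaluation reveals at most one sign. Let $n_i$ be the number of distinct signs revealed from coordinate $i$, and let $s_i$ be their sum. Write $E_0$ for expectation when $S=\emptyset$. The likelihood ratio of the observations, under $S$ relative to $\emptyset$, is $\exp(\sum_{i\in S}\Lambda_i)$, where
$$\Lambda_i=\tfrac12n_i\log(1-d^2)+s_i\operatorname{artanh}d.$$
Optional stopping gives $E_0s_i=0$ and $E_0\sum s_i^2\le n$, so $E_0|s_{\hat\imath}|\le\sqrt n$. Since $d\le1/2$,
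$$E_0\sum_{i\ne\hat\imath}\Lambda_i\ge-nd^2-2d\sqrt n\ge-1-2nd^2.$$

Now put each index in $S$ independently with probability $2\sigma$. Under $E_0$ the observations and the output are independent of $S$. A change of measure and Jensen's inequality show that the average probability of $\hat\imath\notin S$ is at least
$$(1-2\sigma)\exp\Big(2\sigma E_0\sum_{i\ne\hat\imath}\Lambda_i\Big)\ge0.3\,e^{-64\sigma\Delta^2n}.$$
As $L\to\infty$, $Pr\{|S|<\sigma L\}\to0$. So some problem in the class has failure probability at least $\frac14e^{-64\sigma\Delta^2n}$.

*The cost of local accuracy.* Let $d=4\sqrt\varepsilon\le1/2$. Consider the two problems in which $x$ is a sign with mean $\pm d$, $D_a$ is uniform on $[-1/4,1/4]$, and
$$\phi(a,x)=F(a)-\tfrac14x\sin a.$$
With $R=\sqrt{1+d^2}$, their excess costs are
$$u_\pm(a)=\tfrac R4\big(1-\cos(a\mp\arctan d)\big).$$
On $W=\{u_\pm<1/4\}$ the cosine is positive, so $(u_\pm')^2\ge u_\pm/4$. Every restart has $u_\pm\le1/8$. Both problems therefore belong to the class.

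For every $a$ we have $u_+(a)+u_-(a)\ge(R-1)/2\ge d^2/5>2\varepsilon$, so no output is accurate for both problems. The relative entropy between the two laws of the observations is at most $2nd\operatorname{artanh}d\le64n\varepsilon$.

The Bretagnolle–Huber inequality [14, Lemma 2.6] states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $A$. One of the two failure probabilities is thus at least $\frac14e^{-64\varepsilon n}$.

Together the two constructions give
$$n^*\ge\frac1{64}\max\Big\{\frac1{\sigma\Delta^2},\frac1\varepsilon\Big\}\log\frac1{4\delta}.$$
For $\delta\le1/8$ we have $\log(1/(4\delta))\ge\frac13\log(1/\delta)$, and the lower bound follows. ∎
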